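# LENGTH-FREE ERROR PROPAGATION FOR ITERATIVE VALUE-GUIDED TILTING OF MASKED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative Value-Guided Tilting (IVT) fine-tunes a masked diffusion model toward a reward-tilted law in $J$ phases, each trained on samples of the preceding model. When all training errors are at most $\varepsilon$, its known guarantees are a KL bound of order $\varepsilon^{2^{-J}}$ and a total variation bound that is exponential in the sequence length. Both assume that every intermediate model covers its target. For total tilt $A$, rewards bounded by $B$, and critics confined to the range of the true values, we prove that the squared Hellinger error is at most
$$C\mathrm e^{CAB}J^2\log(J+1)\,\varepsilon .$$
The constant $C$ is universal, so neither the length nor the vocabulary size appears, and no coverage is assumed. A lower bound shows that this rate is optimal, logarithm included, up to the constant in the exponent. Under the assumptions of the original theorem, our result improves $\varepsilon^{2^{-J}}$ to the optimal order $\varepsilon$. It also applies to the first-order variant of IVT.

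## 1 INTRODUCTION

Masked diffusion models generate text and biological sequences by revealing tokens in random order (Sahoo et al., 2024; Shi et al., 2024). Given a base law $\pi_0$ on sequences of length $L$ and a reward $r$, fine-tuning aims at the law
$$\pi^A\propto \pi_0\,\mathrm e^{Ar},\qquad A>0. \tag{1}$$
The IVT algorithm (Anonymous, 2026; Chemaou et al., 2026) approaches (1) through $J$ smaller tilts. Each phase fits a value function, or critic, on samples of the current model. It then reweights the denoiser by this critic and distills the result.

Two guarantees are known when $|r|\le B$. Theorem 5.1 of Anonymous (2026) bounds the final KL divergence by $\widetilde C_J\varepsilon^{2^{-J}}$, under six uniform ratio bounds. Theorem 6.2 of Chemaou et al. (2026) has a better rate in total variation. However, it carries a factor of at least $\mathrm e^{16LAB}$ and assumes a $\chi^2$ bound between every target and its model.

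The obstacle is that a learned denoiser need not be the denoiser of the law it generates. The critic is a conditional expectation under that law, but it multiplies the learned denoiser. The discrepancy therefore feeds back into each of the $L$ generation steps, at every phase. Moreover, the losses are measured on re-noised outputs, which can miss states that the sampler visits.

We obtain three results.

- **A length-free bound.** The Hellinger error is bounded by a weighted sum of the square roots of the training errors (Theorem 3.1). The weights do not depend on the length or the vocabulary, and no density ratio is assumed bounded. In particular, the rate $\varepsilon^{2^{-J}}$ becomes $\varepsilon$ (Corollary 3.2).
- **A guarantee for first-order IVT.** Replacing the soft value by the conditional mean reward adds a Hellinger error of order $\sqrt{\log (J+1)}/J$, uniformly in $L$ (Corollary 3.3).
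- **A matching lower bound.** The squared Hellinger error can reach the order $\min\{1,\mathrm e^{AB}J^2\log(J+1)\varepsilon\}$, even with exact critics and four tokens (Theorem 4.1).

Appendix A compares these results with earlier work and credits the tools we use.

**Notation.** The clean vocabulary is a finite set $\mathsf V$, and $\mathsf X=\mathsf V^L$. The masked positions of a partially masked sequence $x$ form the set $\mathcal M(x)$. Let $\Psi(u,v)=u\log(u/v)-u+v$. For nonnegative vectors or densities, put
$$\mathsf H^2(u,v)=\int(\sqrt u-\sqrt v)^2,\qquad \Psi(u\|v)=\int\Psi(u,v).$$
For probability measures, $\Psi=\mathrm{KL}$ and $\mathrm{TV}\le \mathsf H\le\sqrt{\mathrm{KL}}$. For a probability vector $c$ and a function $f$, we write $c(f)=\sum_yc(y)f(y)$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2 PRELIMINARIES ON MASKED DIFFUSION AND IVT

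**Masked diffusion.** The forward process $(X_t)$ masks positions independently, and a position is still visible at time $t$ with probability $\alpha_t$. The schedule is absolutely continuous and decreases from $\alpha_0=1$ to $\alpha_1=0$. Put $\eta_t=-\dot\alpha_t/(1-\alpha_t)$.

A denoiser $\mathbf d$ assigns a probability vector $\mathbf d_t^\ell(x)$ on $\mathsf V$ to each time $t$, state $x$ and position $\ell\in\mathcal M(x)$. Its sampler runs from $t=1$ to $t=0$. It fills each masked position at rate $\eta_t$, with a token drawn from $\mathbf d_t^\ell(x)$. As in the two earlier theorems, we study this continuous-time sampler.

The exact denoiser $\mathbf c^\mu$ of a law $\mu$ is the conditional law of $X_0^\ell$ given $X_t$, when $X_0\sim\mu$. It is chosen arbitrarily at states of probability zero. All losses have the form
$$\mathcal L_\mu[f]=\int_0^1\eta_t\,\mathbb E\Big[\sum_{\ell\in\mathcal M(X_t)}f_t^\ell(X_0^\ell;X_t)\Big]\mathrm dt,\qquad X_0\sim\mu .$$

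**One phase of IVT.** Fix $0=a_0<\dots<a_J=A$, and let $\delta_j=a_{j+1}-a_j$ and $\pi_j\propto\pi_0\mathrm e^{a_jr}$. Phase $j$ starts from a denoiser $\mathbf d^j$, whose sampler has output law $p_j$. The conditional soft value of this model is
$$h_t^{j,\ell}(y;x)=\log\mathbb E\big[\mathrm e^{\delta_jr(X_0)}\mid X_t=x,\ X_0^\ell=y\big],\qquad X_0\sim p_j,$$
set to zero on null events. The phase fits a critic $\hat h^j$ to $h^j$ and forms the teacher
$$\widetilde{\mathbf d}^{j+1}(y)\propto\mathbf d^j(y)\,\mathrm e^{\hat h^j(y)},$$
where we omit $t,\ell,x$. It then fits $\mathbf d^{j+1}$ to this teacher.

## 3 LENGTH-FREE CONVERGENCE ALONG THE TILT PATH

**Approximation assumptions**

**H1** (Reward). $|r|\le B$.

**H2** (Initialization). $\mathcal L_{\pi_0}[\mathsf H^2(\mathbf c^{\pi_0},\mathbf d^0)]\le\varepsilon_0$.

**H3** (Critic). For each $j<J$, we have $\mathcal L_{p_j}[(\hat h^j-h^j)^2]\le\varepsilon_{C,j}$, and $|\hat h^j|\le b_j$ for some $b_j\ge\delta_jB$.

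**H4** (Distillation). For each $j<J$, we have $\mathcal L_{p_j}[\mathsf H^2(\widetilde{\mathbf d}^{j+1},\mathbf d^{j+1})]\le\varepsilon_{M,j}$.

Bounds on the usual KL losses imply H2 and H4. The generalized KL and quadratic critic losses each control the loss in H3, because for $h,\hat h\in[-b,b]$,
$$(\hat h-h)^2\le 2\mathrm e^{b}\,\Psi(\mathrm e^h,\mathrm e^{\hat h}),\qquad(\hat h-h)^2\le \mathrm e^{2b}(\mathrm e^h-\mathrm e^{\hat h})^2. \tag{2}$$
Since $|h^j|\le\delta_jB$, clipping the critic to this range can only lower its loss, and it gives $b_j=\delta_jB$. Chemaou et al. (2026) likewise assume $b_j=O(\delta_jB)$.

**Accumulation of the errors**

**Theorem 3.1.** *Assume H1 to H4, and let $S_j=\sum_{i=j}^{J-1}b_i$. Then*
$$\mathsf H(\pi_J,p_J)\le C\mathrm e^{CS_0}\sqrt{\varepsilon_0}+C\sqrt{\log(J+1)}\sum_{j=0}^{J-1}\mathrm e^{CS_j}\big(\sqrt{\varepsilon_{C,j}}+\sqrt{\varepsilon_{M,j}}\big). \tag{3}$$
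*In particular, if $b_j=\delta_jB$ and all errors are at most $\varepsilon$, then*
$$\mathsf H^2(\pi_J,p_J)\le C\mathrm e^{CAB}J^2\log(J+1)\,\varepsilon. \tag{4}$$

The proof occupies Sections B.1 to B.4. It follows a Hellinger distance between path laws from which poorly covered sequences are removed at a fixed price. A tilt multiplies this quantity by at most $\mathrm e^{Cb_j}$, whatever the length. The training errors then enter additively.

**Corollary 3.2.** *If in addition $\pi_J\le C_1p_J$, then $\mathrm{KL}(\pi_J\|p_J)$ is at most $2+\log C_1$ times the square of the right-hand side of (3). In particular, under the assumptions of Theorem 5.1 of Anonymous (2026), and with its $\varepsilon,C_1,C_2,C_3$,*
$$\mathrm{KL}(\pi_J\|p_J)\le C(2+\log C_1)\,\mathrm e^{CAB}\max\{C_3,1/C_2\}^{CJ}J^2\log(J+1)\,\varepsilon .$$
*If $|\hat h^j|\le\delta_jB$ for all $j$, the factor involving $C_2$ and $C_3$ can be omitted.*

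**First-order regression.** Let $v^j(y;x)=\mathbb E[r(X_0)\mid X_t=x,X_0^\ell=y]$ with $X_0\sim p_j$, set to zero on null events. First-order IVT fits $\hat v^j$ to $v^j$ and uses $\delta_j\hat v^j$ as its critic.

**Corollary 3.3.** *Let $a_j=jA/J$ with $J\ge AB$. Assume H1, H2, and H4 with $\varepsilon_{M,j}\le\varepsilon_M$. If $|\hat v^j|\le B$ and $\mathcal L_{p_j}[(\hat v^j-v^j)^2]\le\varepsilon_V$ for all $j$, then first-order IVT satisfies*
$$\mathsf H(\pi_J,p_J)\le C\mathrm e^{CAB}\Big[\sqrt{\varepsilon_0}+\sqrt{\log(J+1)}\Big(A\sqrt{\varepsilon_V}+\frac{A^2B^2}{J}+J\sqrt{\varepsilon_M}\Big)\Big].$$

Section B.5 proves both corollaries.

## 4 OPTIMALITY OF THE RATE

If the Hellinger errors of the phases simply added up, the squared error would be of order $J^2\varepsilon$. The worst case is larger by a logarithm.

**Theorem 4.1.** *There is a universal $c_0>0$ with the following property. Let $A>0$, $B\ge0$, $J\ge1$, $\varepsilon>0$ and $a_j=jA/J$. There exist a length $L$, a base law and a reward over four tokens, and denoisers and critics, such that:*

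1. *H1 to H4 hold with $b_j=\delta_jB$, $\varepsilon_{C,j}=0$ and $\varepsilon_0=\varepsilon_{M,j}=\varepsilon$, even with $\mathrm{KL}$ in place of $\mathsf H^2$ in H2 and H4;*
2. *$\mathsf H^2(\pi_J,p_J)\ge c_0\min\{1,\ \mathrm e^{AB}J^2\log(J+1)\,\varepsilon\}$.*

The construction is in Section B.6. Thus (4) has the optimal dependence on $J$ and $\varepsilon$, and its exponential dependence on $AB$ is necessary. We do not determine the best constant in the exponent.

**The KL bound.** Two examples with $L=J=1$, $r=0$ and two tokens complement Corollary 3.2. In both, let $q\to0$.

First, give the first token probabilities $q,2q,2q$ under $\pi_0,p_0,p_1$. The assumptions of Anonymous (2026) hold with bounded constants and $\varepsilon=O(q)$, while $\mathrm{KL}(\pi_1\|p_1)\ge(\sqrt2-1)^2q$. So the order $\varepsilon$ is optimal.

Second, use the probabilities $q,q^3,\mathrm e^{-1/q^2}$. The losses $\mathrm{KL}(\pi_0\|p_0)$ and $\mathrm{KL}(p_0\|p_1)$ tend to zero, while $\mathrm{KL}(\pi_1\|p_1)\to\infty$. So a KL bound requires some condition beyond H1 to H4.

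## REFERENCES

Anonymous. Iterative value-guided tilting for fine-tuning discrete diffusion models. Submission to ICLR 2027, 2026.

J. Chemaou, L.-T.-N. Pham, G. Conforti, E. Moulines, Y. Janati, and A. Durmus. Iterative value-guided tilting for fine-tuning discrete diffusion models. arXiv:2612.17203, 2026.

Y. Chen, S. Wang, P. Potaptchik, J. Kim, and M. S. Albergo. Discrete tilt matching. arXiv:2604.18739, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024a.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024b.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

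T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601, 2026.

J. Pachebat, G. Conforti, A. Durmus, and Y. Janati. Iterative tilting for diffusion fine-tuning. arXiv:2512.03234, 2025.

P. Potaptchik, C.-K. Lee, and M. S. Albergo. Tilt matching for scalable sampling and fine-tuning. arXiv:2512.21829, 2025.

Y. Qian, Y. Ouyang, Z. Wan, and H. Zha. Iterative exact discrete guidance for energy-based sampling. arXiv:2609.37043, 2026.

S. S. Sahoo et al. Simple and effective masked diffusion language models. In *NeurIPS*, 2024.

J. Shi, K. Han, Z. Wang, A. Doucet, and M. K. Titsias. Simplified and generalized masked diffusion for discrete data. In *NeurIPS*, 2024.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60, 2014.

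Z. Wan, Y. Ouyang, L. Xie, F. Fang, H. Zha, and G. Cheng. Discrete guidance matching: Exact guidance for discrete flow matching. In *ICLR*, 2026.

Y. Yang and A. R. Barron. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 44, 1998.

## A BACKGROUND AND RELATED WORK

### A.1 Comparison with the closest results

Theorem 5.1 of Anonymous (2026) rests on a recursion that contains the square root of the previous error, so each phase halves the exponent of $\varepsilon$. Corollary 3.2 removes this loss and the dependence on $L$ and $|\mathsf V|$. It does not use that theorem's quadratic loss conditions or its three ratio bounds on denoisers. It needs coverage only at the last phase.

Theorem 6.2 of Chemaou et al. (2026) assumes $|\hat h^j|=O(\delta_jB)$ and $1+\chi^2(\pi_j\|p_j)\le C_1^2$ for all $j$. For bounded $\delta_jB$, it reads in our notation
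$$\mathrm{TV}(\pi_J,p_J)\le\mathrm e^{O(LAB)}\Big[\varepsilon_0'+O(C_1\sqrt L)\sum_j\big(\sqrt{\varepsilon_{C,j}}+\sqrt{\varepsilon_{M,j}}\big)\Big],$$
where $\varepsilon_0'=\mathcal L_{\pi_0}[\|\mathbf c^{\pi_0}-\mathbf d^0\|_1]$. Theorem 3.1 removes $L$ from the exponent and the prefactor, removes $C_1$, and controls the larger distance $\mathsf H$. It adds the factor $\sqrt{\log(J+1)}$, which Theorem 4.1 shows to be necessary in this generality.

The two initialization terms are measured differently. The smallest admissible $\varepsilon_0$ satisfies $\varepsilon_0\le\varepsilon_0'\le2\sqrt{L\varepsilon_0}$. We do not claim a length-free bound that is linear in $\varepsilon_0'$.

Chen et al. (2026) bound the KL error of one tilt-matching step that starts from the exact intermediate law. Qian et al. (2026) prove a multistage total variation recursion for a related sampler. There, the discrepancy between the learned denoiser and the denoiser of the generated law remains as an additive term. Lemmas B.1 to B.3 control the effect of this discrepancy for IVT.

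### A.2 Broader related work

Iterative tilting for continuous models is due to Pachebat et al. (2025) and Potaptchik et al. (2025). The token-wise update comes from Wan et al. (2026). Khelifa et al. (2026) study error propagation under recursive training of diffusion models.

Hellinger distance yields horizon-free bounds in imitation learning (Foster et al., 2024a). We use its subadditivity in the form proved by Foster et al. (2024b), following Jayram (2009). Identity (9) below is an unnormalized form of the variational formula for Rényi divergence (van Erven & Harremoës, 2014). Our comparison of entropies under a bounded reweighting is the argument of Holley & Stroock (1987).

## B PROOFS

### B.1 Path laws and a pruned Hellinger distance

Let $T=(T_1,\dots,T_L)$ have independent coordinates with $\mathbb P(T_\ell\le t)=1-\alpha_t$, and call its law $\lambda$. This is the law of the masking times of the forward process, and also of the reveal times of any sampler. For $x\in\mathsf X$, let $Y_1,\dots,Y_L$ be its tokens in decreasing order of $T_\ell$. Put $\mathcal F_k=\sigma(T,Y_1,\dots,Y_k)$.

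We identify measures on $[0,1]^L\times\mathsf X$ with their densities against $\lambda\otimes\text{counting}$, and write $\|\cdot\|$ for the $L^2$ norm. For a finite measure $\nu$, put $\nu[f]=\int\nu f$. Let $\nu_k$ be its density summed over the tokens revealed after step $k$. Its *kernels* $n_k$ are the conditional laws of $Y_k$ given $\mathcal F_{k-1}$. A *path law* is a measure with $\nu_0=1$.

The sampler of $\mathbf d$ has path law $P=\prod_kd_k(Y_k)$, where $d_k$ is the denoiser at the $k$th reveal. A law $\mu$ on $\mathsf X$ defines the path law $\Pi_\mu(T,x)=\mu(x)$, whose kernels are given by $\mathbf c^\mu$. Since $\mathbb P(T_\ell\in\mathrm dt)=\eta_t\mathbb P(T_\ell\le t)\,\mathrm dt$,
$$\mathcal L_\mu[f]=\Pi_\mu\Big[\sum_{k=1}^Lf_k(Y_k)\Big]. \tag{5}$$

We use the elementary bounds $(\sqrt u-\sqrt v)^2\le\Psi(u,v)\le(u-v)^2/v$ and three further facts. First, for a path law $P$ with kernels $d_k$, the chain rule gives
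$$\Psi(\nu\|P)=\int\Psi(\nu_0,1)\,\mathrm d\lambda+\sum_k\nu[\mathrm{KL}(n_k\|d_k)]. \tag{6}$$
Second, if $P'$ is another path law with kernels $d'_k$, then
$$\mathsf H^2(P,P')\le7\,P\Big[\sum_k\mathsf H^2(d_k,d'_k)\Big]. \tag{7}$$
This is Lemma D.2 of Foster et al. (2024b), applied conditionally on $T$. Third, for nonnegative vectors $u,v$ with positive masses $|u|,|v|$, the triangle inequality gives
$$\mathsf H(u/|u|,v/|v|)\le2\,\mathsf H(u,v)/\sqrt{|u|}. \tag{8}$$

Let $P$ be a path law with output law $p$, and let $\pi$ be a law on $\mathsf X$. For $\Gamma\subset\mathsf X$, define
$$G_\Gamma(P,\pi)=2-2\int\mathbb 1_\Gamma\sqrt{P\,\Pi_\pi},\qquad\Phi_\Gamma=G_\Gamma-\tfrac12\pi(\Gamma^c),\qquad\Phi=\min_\Gamma\Phi_\Gamma.$$
The function $z\mapsto\Psi(z,u)+\Psi(z,v)$ has minimum $(\sqrt u-\sqrt v)^2$, attained at $z=\sqrt{uv}$. Hence
$$G_\Gamma(P,\pi)=\min\big\{\Psi(\nu\|P)+\Psi(\nu\|\Pi_\pi):\ \nu=0\text{ off }\Gamma\big\}. \tag{9}$$

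**Lemma B.1.**

1. *For every $\Gamma$, each of $\mathsf H^2(P,\Pi_\pi)$, $\|\mathbb 1_\Gamma\sqrt{\Pi_\pi}-\sqrt P\|^2$ and $\pi(\Gamma^c)$ is at most $G_\Gamma$. Moreover $G_\Gamma\le2\Phi_\Gamma$ and $\Phi\le\mathsf H^2(P,\Pi_\pi)$.*
2. *Some minimizing set $\Gamma$ satisfies $\pi\le16p$ on $\Gamma$.*
3. *The minimizer $\nu=\mathbb 1_\Gamma\sqrt{P\Pi_\pi}$ of (9) satisfies $\Psi(\nu\|\Pi_p)\le G_\Gamma$.*

*Proof.* Part 1 follows from the identity
$$G_\Gamma=\int\mathbb 1_\Gamma(\sqrt P-\sqrt{\Pi_\pi})^2+p(\Gamma^c)+\pi(\Gamma^c)$$
and from the choice $\Gamma=\mathsf X$.

Adding a point $x$ to $\Gamma$ changes $\Phi_\Gamma$ by $\pi(x)/2-2\int\sqrt{P(T,x)\pi(x)}\,\mathrm d\lambda$. The points where this is negative form a minimizer. At such points Jensen's inequality gives $\pi(x)<4\sqrt{p(x)\pi(x)}$, which proves part 2.

Finally, $\int P(T,x)\,\mathrm d\lambda=p(x)$. Thus $\nu\ll P\ll\Pi_p$ and $\int\nu^2/\Pi_p\le\pi(\Gamma)\le1$. It follows that
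$$\Psi(\nu\|\Pi_p)\le\int\frac{(\nu-\Pi_p)^2}{\Pi_p}\le2-2\int\nu=G_\Gamma.\qquad\square$$

### B.2 Stability of one tilt

Fix a phase and drop its index. Let $P$ be the path law of the current sampler, with kernels $d_k$ and output law $p$. Let $Q=\Pi_p$, with kernels $c_k$. Write $\pi,\pi^+$ for the current and next targets, and set
$$w=\mathrm e^{\delta r},\qquad g=\mathrm e^h,\qquad\hat g=\mathrm e^{\hat h}.$$
These three functions take values in $[\mathrm e^{-b},\mathrm e^b]$, and $g_k(y)=Q[w\mid\mathcal F_{k-1},Y_k=y]$ wherever the right side is defined.

We may assume $b>0$, since H3 persists when $b$ increases and (3) is continuous in $b$. Through Section B.4, $u\lesssim v$ means $u\le C\mathrm e^{Cb}v$. Note that $1+Cb\,\mathrm e^{Cb}\le\mathrm e^{2Cb}$.

For a finite measure $\nu\ll Q$ with kernels $n_k$, define the normalized values
$$\gamma_k(y)=\frac{\nu[w\mid\mathcal F_{k-1},Y_k=y]}{\nu[w\mid\mathcal F_{k-1}]},\qquad\beta_k(y)=\frac{g_k(y)}{c_k(g_k)}.$$
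We set $\gamma_k(y)=\beta_k(y)$ when $n_k(y)=0$.

**Lemma B.2.** $\displaystyle\sum_k\nu\big[n_k\big((\gamma_k-\beta_k)^2\big)\big]\lesssim b^2\,\Psi(\nu\|Q)$.

*Proof.* Write $w=\mathrm e^{-b}(1+\rho W)$, where $\rho=\mathrm e^{2b}-1$ and $0\le W\le1$. Fix $k$, a past, and a token $y$ with $n_k(y)>0$. Let $u,v$ be the conditional means of $W$ given this past and $Y_k=y$, under $\nu$ and $Q$ respectively. Let $\bar u,\bar v$ be the means given the past alone. For $s\ge0$, put
$$\gamma^{(s)}=\frac{1+su}{1+s\bar u},\qquad\beta^{(s)}=\frac{1+sv}{1+s\bar v},$$
so that $\gamma=\gamma^{(\rho)}$ and $\beta=\beta^{(\rho)}$.

The function $N(s)=(1+s\bar u)(1+s\bar v)(\gamma^{(s)}-\beta^{(s)})$ is a polynomial of degree at most two that vanishes at zero. Therefore
$$N(\rho)=\rho(2-\rho)N(1)+\tfrac12\rho(\rho-1)N(2).$$
Since $\rho\lesssim b$, this gives
$$|\gamma-\beta|\lesssim b\,\big(|\gamma^{(1)}-\beta^{(1)}|+|\gamma^{(2)}-\beta^{(2)}|\big). \tag{10}$$

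Let $s\in\{1,2\}$. Both $\gamma^{(s)}$ and $\beta^{(s)}$ are at most $3$, and
$$\sqrt n\Big(\sqrt{\gamma^{(s)}}-\sqrt{\beta^{(s)}}\Big)=\Big(\sqrt{n\gamma^{(s)}}-\sqrt{c\beta^{(s)}}\Big)+\sqrt{\beta^{(s)}}\,(\sqrt c-\sqrt n).$$
Consequently,
$$n_k\big((\gamma_k^{(s)}-\beta_k^{(s)})^2\big)\le24\,\mathrm{KL}(n_k\gamma_k^{(s)}\|c_k\beta_k^{(s)})+72\,\mathrm{KL}(n_k\|c_k). \tag{11}$$

Let $Z=Q[1+sW]$, $\nu'=(1+sW)\nu/Z$ and $Q'=(1+sW)Q/Z$. Their kernels are $n_k\gamma_k^{(s)}$ and $c_k\beta_k^{(s)}$. The measure $Q'$ is a path law, because $W$ depends only on $x$. Since $\nu\le Z\nu'$, (6) gives
$$\sum_k\nu\big[\mathrm{KL}(n_k\gamma_k^{(s)}\|c_k\beta_k^{(s)})\big]\le Z\,\Psi(\nu'\|Q')=\int(1+sW)\Psi(\nu,Q)\le3\Psi(\nu\|Q).$$
Also $\sum_k\nu[\mathrm{KL}(n_k\|c_k)]\le\Psi(\nu\|Q)$ by (6). Combining these bounds with (10) and (11) proves the lemma. $\square$

The critic loss weights tokens by $c_k$, so it says little about the set
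$$\mathsf S_k=\{y:d_k(y)>4c_k(y)\}.$$
We treat the critic error on this set as part of the tilt. Let $\bar g_k=\hat g_k$ on $\mathsf S_k$ and $\bar g_k=g_k$ elsewhere. Let $\bar P$ be the path law with kernels $\bar d_k\propto d_k\bar g_k$.

**Lemma B.3.** *For every $\Gamma$, we have $\Phi_\Gamma(\bar P,\pi^+)\le\mathrm e^{Cb}\,\Phi_\Gamma(P,\pi)$.*

*Proof.* Put $G=G_\Gamma(P,\pi)$ and $\nu=\mathbb 1_\Gamma\sqrt{P\Pi_\pi}$. By (9) and Lemma B.1,
$$\Psi(\nu\|P)+\Psi(\nu\|\Pi_\pi)=G,\qquad\Psi(\nu\|Q)\le G. \tag{12}$$
We bound $G_\Gamma(\bar P,\pi^+)$ by using $\nu^+=w\nu/\pi(w)\le\mathrm e^{2b}\nu$ in (9). By homogeneity of $\Psi$,
$$\Psi(\nu^+\|\Pi_{\pi^+})\le\mathrm e^{2b}\,\Psi(\nu\|\Pi_\pi). \tag{13}$$

For the other divergence we need a scalar estimate. Let $n,d\ge0$ with $\Psi(n,d)<\infty$, let $\gamma,\beta\in[\mathrm e^{-2b},\mathrm e^{2b}]$, and put $f=\gamma-\beta$. Expansion gives
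$$\Psi(n\gamma,d\beta)=\gamma\Psi(n,d)+n\Psi(\gamma,\beta)+(n-d)f.$$
Moreover $|f|\le4b\,\mathrm e^{2b}$, and
$$(n-d)f=2\sqrt n(\sqrt n-\sqrt d)f-(\sqrt n-\sqrt d)^2f\le\frac{nf^2}{b}+(b+|f|)\Psi(n,d).$$
Hence
$$\Psi(n\gamma,d\beta)\le\mathrm e^{7b}\,\Psi(n,d)+(\mathrm e^{2b}+1/b)\,n(\gamma-\beta)^2. \tag{14}$$

The kernels of $\nu^+$ are $n_k\gamma_k$, and $\nu_0^+=\nu_0\gamma_0$ with $\gamma_0=\nu[w\mid T]/\pi(w)$. Set $\gamma_0=1$ where $\nu_0=0$. Put $\bar\beta_k=\bar g_k/c_k(g_k)$. For probability vectors $u,v$ and $z>0$, we have $\Psi(u\|zv)=\mathrm{KL}(u\|v)+z-1-\log z$. Therefore
$$\mathrm{KL}(n_k\gamma_k\|\bar d_k)\le\Psi(n_k\gamma_k\|d_k\bar\beta_k).$$
Now expand $\Psi(\nu^+\|\bar P)$ by (6) and apply (14) to each term. This yields
$$\Psi(\nu^+\|\bar P)\le\mathrm e^{9b}\,\Psi(\nu\|P)+\mathrm e^{2b}(\mathrm e^{2b}+1/b)\,R, \tag{15}$$
where
$$R=\int\nu_0(\gamma_0-1)^2\,\mathrm d\lambda+\sum_k\nu\big[n_k\big((\gamma_k-\bar\beta_k)^2\big)\big].$$

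We claim that $R\lesssim b^2G$. First, $|\gamma_0-1|\lesssim b\,\mathrm{TV}(\nu(\cdot\mid T),\pi)$. By Pinsker's inequality, the first term of $R$ is
$$\lesssim b^2\int\nu_0\,\mathrm{KL}(\nu(\cdot\mid T)\|\pi)\,\mathrm d\lambda\le b^2\,\Psi(\nu\|\Pi_\pi).$$
Next, $(\gamma_k-\bar\beta_k)^2\lesssim(\gamma_k-\beta_k)^2+b^2\mathbb 1_{\mathsf S_k}$. On $\mathsf S_k$ we have $\sqrt{n_k}\le2(\sqrt{n_k}-\sqrt{c_k})-(\sqrt{n_k}-\sqrt{d_k})$, so
$$n_k(\mathsf S_k)\le8\,\mathrm{KL}(n_k\|c_k)+2\,\mathrm{KL}(n_k\|d_k).$$
The claim follows from Lemma B.2, (6) and (12).

The last term of (15) is thus $\lesssim bG$. Adding (13) and (15) gives $G_\Gamma(\bar P,\pi^+)\le\mathrm e^{Cb}G$. Finally, $\pi^+(\Gamma^c)\ge(1-2b)\pi(\Gamma^c)$ and $\pi(\Gamma^c)\le G$, so
$$\Phi_\Gamma(\bar P,\pi^+)\le\Phi_\Gamma(P,\pi)+(\mathrm e^{Cb}-1+b)\,G.$$
Since $G\le2\Phi_\Gamma(P,\pi)$, the lemma follows. $\square$

### B.3 Errors measured on re-noised samples

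Inequality (7) requires errors measured along the sampler's own paths. The next lemma allows them to be measured under a nearby law. Its notation is local.

**Lemma B.4.** *Let $P,P',Q$ be path laws with $P\ll Q$, and let $d_k,d'_k$ be kernels of $P,P'$. Let $\psi\ge0$ satisfy $\psi^2\le MQ$, with $M\ge1$. Suppose that*
$$\|\psi-\sqrt P\|\le D,\qquad\mathsf H(P,Q)\le D,\qquad Q\Big[\sum_k\mathsf H^2(d_k,d_k')\Big]\le\xi^2.$$
*Then, for every integer $I\ge1$,*
$$\int\psi\,(\sqrt P-\sqrt{P'})\le C\sqrt M\big(\sqrt I\,D\xi+2^{-I}D^2\big)+C\xi^2.$$

*Proof.* Let $\tau_0=0$. For $i\ge1$, let $\tau_i$ be the first $k$ with $P_k>4^iQ_k$, or $L$ if there is none. Put $E_i=\{\tau_i<L\}$. Summing over the values of $\tau_i$ gives $P(E_i)\ge4^iQ(E_i)$, and so
$$D\ge\sqrt{P(E_i)}-\sqrt{Q(E_i)}\ge\tfrac12\sqrt{P(E_i)}.$$
It follows that
$$P(E_i)\le4D^2,\qquad\|\psi\mathbb 1_{E_i}\|\le2^{1-i}\sqrt M\,D. \tag{16}$$

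Let $P^{(i)}$ be the path law that uses $d_k$ for $k\le\tau_i$ and $d'_k$ afterwards. It is well defined because $\{k\le\tau_i\}\in\mathcal F_{k-1}$. We have $P^{(0)}=P'$. For $i\ge1$, we have $P^{(i)}=P$ off $E_i$, so
$$\mathsf H^2(P^{(i)},P)\le2P(E_i)\le8D^2. \tag{17}$$

The kernels of $P^{(i+1)}$ and $P^{(i)}$ differ only when $\tau_i<k\le\tau_{i+1}$. On that event, $P^{(i+1)}_{k-1}=P_{k-1}\le4^{i+1}Q_{k-1}$. By (7),
$$\mathsf H^2(P^{(i+1)},P^{(i)})\le28\cdot4^i\xi_i^2,\qquad\xi_i^2:=Q\Big[\sum_{\tau_i<k\le\tau_{i+1}}\mathsf H^2(d_k,d_k')\Big], \tag{18}$$
and $\sum_i\xi_i^2\le\xi^2$.

Put $\Delta_i=\sqrt{P^{(i+1)}}-\sqrt{P^{(i)}}$, and decompose
$$\sqrt P-\sqrt{P'}=\big(\sqrt P-\sqrt{P^{(I)}}\big)+\sum_{i=0}^{I-1}\Delta_i.$$
The first term vanishes off $E_I$. By (16) and (17), its integral against $\psi$ is at most $C\sqrt M\,2^{-I}D^2$.

For $i\ge1$, the term $\Delta_i$ vanishes off $E_i$. By (16) and (18), $\int\psi\Delta_i\le C\sqrt M\,D\xi_i$. By Cauchy–Schwarz, these terms sum to at most $C\sqrt{MI}\,D\xi$.

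The remaining term satisfies
$$\int\psi\Delta_0=\int\big(\psi-\sqrt{P^{(1)}}\big)\Delta_0+\tfrac12\|\Delta_0\|^2\le CD\xi+14\xi^2,$$
by (17) and (18). $\square$

### B.4 Proof of Theorem 3.1

Let $\Phi_j$ be the value of $\Phi$ for the sampler of $\mathbf d^j$ and the target $\pi_j$. Put $e_j=\sqrt{\varepsilon_{C,j}}+\sqrt{\varepsilon_{M,j}}$. Fix a phase, use the notation of Section B.2, and take $\Gamma$ from part 2 of Lemma B.1.

Let $P'$ be the path law of $\mathbf d^{j+1}$, and let $p^+\propto wp$. We apply Lemma B.4 to $(\bar P,P',\Pi_{p^+})$, with $\psi=\mathbb 1_\Gamma\sqrt{\Pi_{\pi^+}}$. We have $\bar P\ll P\ll\Pi_{p^+}$, and the three parameters are bounded as follows.

- On $\Gamma$ we have $\pi^+\le16\mathrm e^{4b}p^+$, so we may take $M\lesssim1$.
- By Lemmas B.1 and B.3, both $\|\psi-\sqrt{\bar P}\|$ and $\mathsf H(\bar P,\Pi_{\pi^+})$ are $\lesssim\sqrt{\Phi_j}$. By (8) and data processing, $\mathsf H(\pi^+,p^+)\lesssim\mathsf H(\pi,p)\le\sqrt{2\Phi_j}$. So we may take $D\lesssim\sqrt{\Phi_j}$.
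- The functions $\bar g_k$ and $\hat g_k$ differ only where $d_k\le4c_k$. By (8), the teacher's kernels $\tilde d_k$ satisfy
$$\mathsf H^2(\bar d_k,\tilde d_k)\lesssim\sum_{y\notin\mathsf S_k}d_k(y)\big(\sqrt{g_k(y)}-\sqrt{\hat g_k(y)}\big)^2\lesssim c_k\big((h_k-\hat h_k)^2\big).$$
Since $\Pi_{p^+}\le\mathrm e^{2b}\Pi_p$, the triangle inequality, (5), H3 and H4 allow $\xi\lesssim e_j$.

By the definition of $\Phi$,
$$\Phi_{j+1}\le\Phi_\Gamma(P',\pi^+)=\Phi_\Gamma(\bar P,\pi^+)+2\int\psi\big(\sqrt{\bar P}-\sqrt{P'}\big).$$
Lemmas B.3 and B.4 therefore give
$$\Phi_{j+1}\le\mathrm e^{Cb_j}\Big[(1+C2^{-I})\Phi_j+C\sqrt I\,e_j\sqrt{\Phi_j}+Ce_j^2\Big],$$
and hence
$$\sqrt{\Phi_{j+1}}\le\mathrm e^{Cb_j}\Big[(1+C2^{-I})\sqrt{\Phi_j}+C\sqrt I\,e_j\Big]. \tag{19}$$

Choose $I=\lceil\log_2(J+1)\rceil$, so that $(1+C2^{-I})^J\le\mathrm e^C$. Lemma B.1, (7) and H2 give $\Phi_0\le7\varepsilon_0$. Lemma B.1 and data processing give $\mathsf H^2(\pi_J,p_J)\le2\Phi_J$. Iterating (19) proves (3). When $b_j=\delta_jB$, we have $S_j\le AB$, and (4) follows. $\square$

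### B.5 Proofs of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* If $\pi\le C_1p$, then $\mathrm{KL}(\pi\|p)\le(2+\log C_1)\mathsf H^2(\pi,p)$ (Yang & Barron, 1998; Foster et al., 2021, Lemma A.10). This proves the first statement.

Theorem 5.1 of Anonymous (2026) assumes H1, $\pi_j\le C_1p_j$, and $C_2\le\mathrm e^{h^j-\hat h^j}\le C_3$. Its hypotheses also bound by $\varepsilon$ the initial KL loss, the KL distillation losses, and the losses $\mathcal L_{p_j}[\Psi(\mathrm e^{h^j},\mathrm e^{\hat h^j})]$. Thus H2 and H4 hold with errors $\varepsilon$. By (2), H3 holds with
$$b_j=\delta_jB+\log\max\{C_3,1/C_2\},\qquad\varepsilon_{C,j}=2\mathrm e^{b_j}\varepsilon.$$
If $|\hat h^j|\le\delta_jB$, take $b_j=\delta_jB$ instead. Substitution in (3) completes the proof. $\square$

*Proof of Corollary 3.3.* Fix a phase, and let $s=\delta B\le1$ and $f_k=h_k-\delta v_k$. The teacher is unchanged if the critic is replaced by $\hat h_k=\delta\hat v_k+c_k(f_k)$, since the added term does not depend on the token. This critic satisfies $|\hat h|\le3s$ and
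$$\hat h_k-h_k=\delta(\hat v_k-v_k)-\big(f_k-c_k(f_k)\big).$$

Write $f=(g-\delta v)+(\log g-g)$. Under $\Pi_p$, the sequence $(g_k-\delta v_k)(Y_k)$ is a martingale with terminal value $\mathrm e^{\delta r}-\delta r\in[1,1+s^2]$. Its expected conditional variances therefore sum to at most $s^4$.

Likewise, those of the martingale $g_k(Y_k)$ sum to $\mathrm{Var}_p(w)\le4s^2$. The map $u\mapsto\log u-u$ is $2s$-Lipschitz on $[\mathrm e^{-s},\mathrm e^s]$. By (5) and Minkowski's inequality,
$$\mathcal L_p\big[(f-c(f))^2\big]^{1/2}\le s^2+2s\cdot2s=5s^2.$$
So H3 holds with $b_j=3AB/J$ and $\sqrt{\varepsilon_{C,j}}=(A/J)\sqrt{\varepsilon_V}+5A^2B^2/J^2$. Theorem 3.1 gives the result. $\square$

### B.6 Proof of Theorem 4.1

We first treat the zero reward, for which the teacher is the current denoiser. The sampler passes through a chain of decisions. A path that survives them all is filled with a special token $*$. Once re-noised, such an output almost never enters the chain again, so the loss gives little weight to the last decisions.

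**Lemma B.5.** *Let $N\ge1$ and $0<\chi\le\mathrm e^{-2}$. There exist a length $L$, a law $\mu$ on $\{0,1,*\}^L$, and denoisers $\mathbf u^0,\dots,\mathbf u^N$ with output laws $\mu_0,\dots,\mu_N$, such that:*

1. *the denoisers agree at the fully masked state;*
2. *$\mathcal L_\mu[\mathrm{KL}(\mathbf c^\mu\|\mathbf u^0)]$ and all $\mathcal L_{\mu_j}[\mathrm{KL}(\mathbf u^j\|\mathbf u^{j+1})]$ are at most $C\chi/(N^2\log(N+1))$;*
3. *$\mu_N$ has mass at least $\chi/2$ outside the support of $\mu$.*

*Proof.* **Survival probabilities.** Put $m=N+1000$ and
$$\chi_j=\chi\Big(\frac{j+1000}{m}\Big)^3,\qquad\kappa_j=\log\frac{\chi_{j+1}}{\chi_j}\in\Big[\frac1m,\frac3{j+1000}\Big].$$
Let $n=\lceil m\log(1/\chi_0)\rceil$. We construct vectors $s^j\in(0,1/m]^n$ with $\sum_is_i^j=\log(1/\chi_j)\ge2$. Start from $s_i^0=\log(1/\chi_0)/n\in[1/(2m),1/m]$.

Given $s=s^j$, write $\kappa=\kappa_j$ and define
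$$\Lambda_i=\sum_{l\ge i}s_l,\qquad\mathcal I=\{i:\kappa\le\Lambda_i\le1\},\qquad Z=\sum_{i\in\mathcal I}\frac{s_i}{\Lambda_i}.$$
The intervals $[\Lambda_{i+1},\Lambda_i]$ cover $[0,2]$ and have length at most $\kappa$. Any of them that meets $[2\kappa,1-\kappa]$ has $i\in\mathcal I$ and $\Lambda_i\le2\Lambda_{i+1}$. Since $\kappa\le0.003$,
$$Z\ge\frac12\int_{2\kappa}^{1-\kappa}\frac{\mathrm dz}z\ge\frac12\log\frac1{4\kappa}\ge2.$$

Set $\zeta_i=\kappa/(Z\Lambda_i)\le1/2$ for $i\in\mathcal I$, and $\zeta_i=0$ otherwise. Define $s_i^{j+1}=(1-\zeta_i)s_i$. This lowers the sum by exactly $\kappa$, as required. It leaves $s_1$ unchanged, because $\Lambda_1\ge2$.

Let $k_i$ be the KL divergence from the Bernoulli law of parameter $\mathrm e^{-s_i^j}$ to that of parameter $\mathrm e^{-s_i^{j+1}}$. Data processing from Poisson laws gives $k_i\le\Psi(s_i^j,s_i^{j+1})\le2s_i\zeta_i^2$. Also $\mathrm e^{\Lambda_i}-1\le2\Lambda_i$ on $\mathcal I$. With $z=j+1000$, we obtain
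$$\sum_i\chi_j(\mathrm e^{\Lambda_i}-1)k_i\le\frac{4\chi_j\kappa^2}Z\le\frac{72\chi z}{m^3\log(z/12)}\le\frac{C\chi}{N^2\log(N+1)}. \tag{20}$$
The last step holds because $z/\log(z/12)$ increases on $[1000,m]$.

**The model.** Split the positions into blocks $\mathsf B_1,\dots,\mathsf B_n$ of sizes $|\mathsf B_i|=M^{n+1-i}$, where $M$ is a large integer. Let $x^{(i)}$ equal $0$ on the first $i-1$ blocks and $1$ on the others. Define $\mu$ on these $n$ sequences by
$$\mu\{x^{(i)},\dots,x^{(n)}\}=\exp\Big(-\sum_{l<i}s_l^0\Big).$$

A state and a masked position $\ell$ form a *decision of level $i$* if $\ell\in\mathsf B_i$, all visible tokens are $0$, and the blocks containing a visible token are exactly $\mathsf B_1,\dots,\mathsf B_{i-1}$. A path meets at most one decision of each level.

At a decision of level $i$, the denoiser $\mathbf u^j$ outputs $0$ with probability $\mathrm e^{-s_i^j}$ and $1$ otherwise. Elsewhere, it equals $\mathbf c^\mu$ if the state is compatible with some $x^{(i)}$, and it outputs $*$ if not. Part 1 holds because $s_1^j$ does not depend on $j$.

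**The initial loss.** At compatible states, $\mathbf u^0$ differs from $\mathbf c^\mu$ only at decisions of level $n$, where $\mathbf c^\mu$ outputs $1$ with certainty. Under $\mu$, such a decision requires the sequence $x^{(n)}$, which has probability $\chi_0\mathrm e^{s_n^0}\le2\chi_0$. By (5), the initial loss is at most
$$2\chi_0\log\frac1{1-\mathrm e^{-s_n^0}}\le2\chi_0\log(4m)\le\frac{C\chi}{N^2\log(N+1)}.$$

**The distillation losses.** Let $M\to\infty$, with all other parameters fixed. With probability $1-o(1)$, a uniformly random order first visits the blocks in the order $1,\dots,n$, and reaches $\mathsf B_n$ after $o(L)$ reveals.

For such an order, the sampler of $\mathbf u^j$ outputs $x^{(i)}$ if its first $1$ is drawn at level $i$. With probability $\chi_j$ it draws $0$ at every level. The state is then incompatible with $\mu$, and all remaining positions receive $*$. This proves part 3 for large $M$. It also shows that
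$$\mu_j\{x^{(i)},\dots,x^{(n)}\}\longrightarrow\chi_j(\mathrm e^{\Lambda_i}-1).$$

Now reveal the output in a fresh order, as in (5). If it is filled with $*$ outside $o(L)$ positions, its first revealed token is $*$ with probability $1-o(1)$. In that case it meets no decision of level $i\ge2$. An output $x^{(l)}$ can meet a decision of level $i$ only if $l\ge i$.

The denoisers $\mathbf u^j$ and $\mathbf u^{j+1}$ differ only at decisions, and $k_1=0$. Hence the limit superior of the $j$th distillation loss is at most the left side of (20). Taking $M$ large proves part 2. $\square$

*Proof of Theorem 4.1.* Apply Lemma B.5 with
$$N=\lceil J/2\rceil,\qquad\chi=c_1\min\{1,\ \mathrm e^{AB}N^2\log(N+1)\,\varepsilon\},$$
where $c_1$ is a small universal constant. Put $\mathbf u^j=\mathbf u^N$ and $\mu_j=\mu_N$ for $j>N$.

Add a fourth token $\circ$, and let $\omega$ be the point mass at $(\circ,\dots,\circ)$. Set $r=-B$ on sequences containing $\circ$, and $r=B$ on the others. Define
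$$q_j=\frac1{1+\mathrm e^{2(A-a_j)B}},\qquad\pi_0=q_0\mu+(1-q_0)\omega.$$
Then $\pi_j=q_j\mu+(1-q_j)\omega$.

At the fully masked state, let $\mathbf d^j$ draw from $\mathbf u^j$ with probability $q_j$ and output $\circ$ otherwise. At states containing $\circ$, let it output $\circ$. At all other states, let $\mathbf d^j=\mathbf u^j$. Its output law is $p_j=q_j\mu_j+(1-q_j)\omega$.

Let $\hat h^j=-\delta_jB$ if the candidate token or a visible token is $\circ$, and $\hat h^j=\delta_jB$ otherwise. This equals $h^j$ on every event of positive probability, so $\varepsilon_{C,j}=0$.

The teacher only replaces $q_j$ by $q_{j+1}$ at the fully masked state. By part 1 of Lemma B.5, it agrees there with $\mathbf d^{j+1}$. The KL distillation loss is therefore zero for $j\ge N$. For $j<N$, it is $q_j$ times the loss in Lemma B.5. Similarly, the initial loss is $q_0$ times the one in that lemma.

For $j<N$ we have $a_j\le A/2$, so $q_j\le\mathrm e^{-AB}$. All losses are thus at most $Cc_1\varepsilon\le\varepsilon$.

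Finally, $q_J=1/2$, so $p_J$ has mass at least $\chi/4$ outside the support of $\pi_J$. Hence
$$\mathsf H^2(\pi_J,p_J)\ge\chi/4\ge c_0\min\{1,\ \mathrm e^{AB}J^2\log(J+1)\,\varepsilon\}.\qquad\square$$
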